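# Learning Read-Once Formulas with a Near-Linear Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A read-once formula is a Boolean formula over AND, OR and NOT in which no variable occurs twice. Such a formula has a description of $O(n\log n)$ bits, yet the classical algorithm of Angluin, Hellerstein and Karpinski uses $O(n^3)$ queries to identify it. We give a deterministic polynomial-time algorithm that uses $O(n\log^3 n)$ membership queries and $O(n\log^2 n)$ equivalence queries, all with read-once hypotheses. The total is optimal up to a factor $O(\log^2 n)$. We also prove that a superlinear number of equivalence queries cannot be avoided at this membership cost. Given $nL$ membership queries, where $\log^3 n\le L\le n^{1/3}$, a deterministic learner with unlimited time needs $\Theta(n\log n/\log L)$ equivalence queries.

## 1 Introduction

Exact learning from queries is one of the basic models of computational learning theory (Angluin, 1988). The learner may ask for the value of an unknown function at a point, which is a *membership query*. It may also propose a hypothesis and receive a counterexample if one exists, which is an *equivalence query*. Each query stands for an experiment or a consultation, so the number of queries is the main measure of cost.

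This paper concerns *read-once formulas*. They describe series-parallel systems and fault trees without repeated events, and their learnability has been studied since Valiant (1984). Angluin, Hellerstein and Karpinski (1993) showed that neither kind of query suffices alone for polynomial-time learning. They also showed that $O(n^3)$ membership queries and $O(n)$ equivalence queries suffice together.

However, this bound is far above the $O(n\log n)$ bits that describe the target. The obstacle is negation. The learner does not know which variables are negated, and the teacher can disclose these signs gradually. The classical algorithm runs a learner for monotone formulas again after each disclosure. Even a subroutine with linearly many queries would leave that scheme quadratic. The halving algorithm needs only $O(n\log n)$ equivalence queries, but it takes exponential time and its hypotheses are not read-once.

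Our goal is a learner that 1) runs in polynomial time, 2) proposes only read-once formulas, and 3) asks a near-linear number of queries.

**Our Contributions.**

1. We design the **P**air **C**orrection **L**earner (PCL). If the target has $r$ relevant variables out of $n$, PCL asks $O(r\log^3 r+r\log n)$ membership queries and $O(r\log^2 r)$ equivalence queries. We know of no earlier polynomial-time learner for this class with a subquadratic total.
2. We extend PCL so that it trades membership queries for equivalence queries.
3. We prove a lower bound that matches this trade-off when running time is unrestricted. In particular, a deterministic learner with $O(n)$ equivalence queries needs $n^{1+\Omega(1)}$ membership queries.

PCL does not verify its hypothesis on the variables it has already found. It leaves errors in place until a query exposes them. The lower bound shows that *some counterexamples must be spent in this way*: a learner that uses only a constant number per variable cannot be near-linear.

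## 2 Related work

The algorithm of Angluin et al. (1993) was extended to threshold gates by Bshouty et al. (1994) and to other bases by Bshouty et al. (1995), with larger polynomial query bounds. Bshouty et al. (1996) studied how few equivalence queries suffice when any polynomial number of membership queries is allowed. Smaller totals are known with other oracles. Chistikov and Voronenko (2010) use subcube identity queries, and Chistikov (2012) uses $O(n\log^2 n)$ queries about the relevance of variables, with answers of logarithmic length. We use only the two standard queries.

We keep several ideas from this literature. Angluin et al. (1993) and Bshouty et al. (1994) grow a set of known variables, each with an assignment at which it matters. Blum et al. (1995) find a new relevant variable by bisection. The description of a read-once formula by a graph on its variables is due to Gurvich (1977); see also Karchmer et al. (1993).

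We process a counterexample by testing central nodes (Jordan, 1869) of the hypothesis. Finding a faulty node with correct children in this way is the divide-and-query method of Shapiro (1983). Lu et al. (2021) use a central node search in which, as here, a node is tested through its effect on one downstream output.

Our predictor uses online matrix prediction for matrices with a low-norm decomposition (Hazan et al., 2012), together with the log-determinant potential of Christiano (2014). The new part of the upper bound is the reduction from exact learning to this prediction problem. Its main difficulty is that the predicted matrix need not describe any formula.

## 3 Preliminaries

### 3.1 Read-Once Formulas

Let $V$ be a set of $n$ variables. A *read-once formula* is a constant, or a binary tree whose gates are $\wedge$ or $\vee$ and whose leaves are literals of distinct variables. It is *monotone* if no leaf is negated. It depends on exactly the variables at its leaves. The *neutral* value of an $\wedge$ gate is $1$, and that of an $\vee$ gate is $0$.

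A variable $x$ is *sensitive* for a function $g$ at an assignment $a$ if flipping $x$ changes $g(a)$. This does not depend on $a(x)$. We write $\log$ for $\log_2$.

**Definition 1 (Pair Labels).** For distinct leaves $x,y$ of a read-once formula $h$, the label $M_h(x,y)$ is the neutral value of their lowest common gate. A labeling of the pairs of a set $A$ is *realizable* if it equals $M_h$ for some monotone read-once $h$ with leaf set $A$.

**Fact 1 (Corneil et al., 1981).** A labeling is realizable if and only if the graph of pairs labeled $1$ has no induced path on four vertices. In polynomial time one can find a realizing formula or such a path.

A *restriction* fixes some variables to constants. After the constants are propagated, what remains is a constant or the subtree spanned by the surviving leaves, with one-input gates suppressed. We always represent a restriction by this formula.

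**Fact 2.** (a) If a restriction $g$ of $h$ depends on $x$ and $y$, then $M_g(x,y)=M_h(x,y)$. (b) For every nonempty set $B$ of leaves of a monotone $h$, one can fix the other leaves so that the restriction depends on all of $B$.

Part (a) is immediate. For (b), take each maximal subformula disjoint from $B$ and give all its leaves the neutral value of its parent. Taking $|B|=2$ shows that the truth table of a monotone read-once formula determines its labels.

**Definition 2 (Tight Assignment).** An assignment is *tight* for a formula if every gate receives its neutral value on at least one input.

### 3.2 The Learning Problem

The target $f$ is a read-once formula with $r$ leaves, and $r$ is unknown. In asymptotic bounds we take $r\ge2$. Counterexamples may be chosen adversarially. We write $M=M_f$, and call a pair *wrong* for a labeling or a hypothesis if its label there differs from $M$.

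In the upper bounds we name the two values of each relevant variable so that "$1$" makes its literal in $f$ true. Under this naming $f$ is monotone. The learner does not know the naming. It learns the naming of $x$ on seeing an assignment at which $x$ is sensitive, and we then call $x$ *signed*. Our algorithms assign named values only to signed variables. For the others they copy values from assignments they already hold. Hypotheses contain only signed variables, so they translate back into read-once formulas with negations.

We often *bisect* a sequence of assignments whose first member passes a test and whose last member fails it. Logarithmically many tests find a passing member followed by a failing one. The test need not be monotone along the sequence.

**Definition 3 (Chain).** A *chain* of length $m$ consists of signed variables $x_1,\dots,x_m$ and, for each $t\le m$, an assignment $\rho_t$ to the variables outside $A_t=\{x_1,\dots,x_t\}$. Writing $f_t=f(\cdot,\rho_t)$, we require:

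- **(C1)** For each $p\in A_t$, the learner holds an assignment $c_{t,p}$ to $A_t$ that is tight for $f_t$ and at which $p$ is sensitive for $f_t$.
- **(C2)** For $t\ge2$, the learner holds a bit $d_t$ such that fixing $x_t=d_t$ in $f_t$ gives the function $f_{t-1}$.

By (C1), $f_t$ depends on all of $A_t$. The learner can query $f_t$, but need not know its formula.

## 4 PCL for read-once formulas

We state the guarantee first and then describe the algorithm. All proofs are in Appendix A.

**Theorem 1 (Query Guarantee for Algorithm 1).** PCL is deterministic, runs in time polynomial in $n$, and exactly identifies every read-once formula with $r$ leaves. It asks
$$O(r\log^3 r+r\log n)\ \text{ membership queries and }\ O(r\log^2 r)\ \text{ equivalence queries.}$$
Every hypothesis is a read-once formula.

### 4.1 Description for PCL

PCL maintains a chain and a *predictor*. The predictor receives true labels of individual pairs and outputs a labeling $P$ of all pairs of $A_m$. A *mistake* is a received label that contradicts the current $P$. Every round except the last produces a mistake or lengthens the chain.

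> **Algorithm 1: Pair Correction Learner (PCL)**
>
> 1. Ask equivalence queries with the constants $0$ and $1$, and stop if either is accepted. Otherwise bisect between the two counterexamples to obtain a chain with $m=1$ and $f_1=x_1$.
> 2. Obtain $P$ from the predictor. Let $t$ be the largest index such that $P$ is realizable on $A_t$, and let $h$ realize it.
> 3. **Stage 1.** If $t<m$, find a wrong pair (Lemma 4), give its true label to the predictor, and go to line 2.
> 4. **Stage 2.** Ask an equivalence query with $h$, and stop if it is accepted. Otherwise process the counterexample (Lemma 3). If this yields a wrong pair, give its true label to the predictor and go to line 2.
> 5. **Stage 3.** Lengthen the chain (Lemma 5) and go to line 2.

The predictor relies on a factorization. Written as $\pm1$, the labels of a formula with $r$ leaves are inner products of vectors of squared length $O(\log r)$. A semidefinite program then predicts them with $O(r\log^2 r)$ mistakes.

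**Stage 1.** The labeling $P$ may contain an induced path on four variables. One of the six pairs must be wrong. To read their true labels we need a restriction that depends on all four variables, and we do not know the formula. The chain resolves this. We take its shortest prefix that is not realizable, and build the restriction from the formula for the preceding prefix. If the construction fails, the failure exposes another wrong pair.

**Stage 2.** We test a node of $h$ by keeping the counterexample below it and setting every other leaf to the value that $h$ regards as neutral. Testing central nodes finds a faulty node with no faulty child. If it is a gate, two bisections give a wrong pair. If it is a leaf $p$, we compare the failed test with the stored assignment $c_{m,p}$.

For example, let $f=(x_1\wedge x_2)\vee(x_3\wedge x_4)$ and $h=((x_1\wedge x_2)\vee x_3)\wedge x_4$, with counterexample $1100$. The test of the leaf $x_4$ queries $1110$ and receives $1$, where $h$ predicts $0$. Suppose the stored assignment for $x_4$ is $0110$. Raising $x_1$ destroys the sensitivity of $x_4$. So these variables meet at an $\vee$ gate of $f$, and their pair is wrong.

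**Stage 3.** If Stage 2 finds no wrong pair, the counterexample's values outside $A_m$ destroy the sensitivity of some $p$ at $c_{m,p}$. We extract a minimal set of outside variables with this effect. Tightness forces the set to enter $f_m$ at a single place, as one conjunction or one disjunction. We can then extend the chain without knowing where that place is.

## 5 Extension of PCL to fewer equivalence queries

Equivalence queries are often the more expensive kind. PCL can avoid some of them by checking selected pairs with membership queries before Stage 2.

**Theorem 2 (Query Guarantees for the Extensions).** There are deterministic learners with read-once hypotheses and the following bounds.

(a) Polynomial time, $r+2$ equivalence queries, and $O(r^2+r\log n)$ membership queries.

(b) For any $2\le K\le n$: exponential time, $O(n\log n/\log K)$ equivalence queries, and $O(Kn\log n+n\log^2 n)$ membership queries.

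Part (a) saves a factor $n$ over Angluin et al. (1993) while keeping $O(n)$ equivalence queries. Part (b) shows that the bound of the next section is tight.

## 6 Lower bounds

The next theorem allows arbitrary hypotheses and unlimited time.

**Theorem 3 (Trade-off Lower Bound).** Let $n$ be sufficiently large. Suppose a deterministic learner identifies every read-once formula on $n$ variables with at most $Q$ membership queries and $E$ equivalence queries. Then for every integer $1\le K\le\sqrt n/2$,
$$E+\frac QK\ \ge\ \frac{n\log n}{64\log(2K)}.$$

**Corollary 1 (Optimal Trade-off).** For $\log^3 n\le L\le n^{1/3}$, the least number of equivalence queries with which a deterministic learner can succeed using $nL$ membership queries is $\Theta(n\log n/\log L)$.

Thus $n\cdot\mathrm{polylog}(n)$ membership queries force $\Omega(n\log n/\log\log n)$ equivalence queries.

Taking $K=1$ on $r$ variables shows that $\Omega(r\log r)$ queries are needed in total. Also, monotone disjunctions of at most $r$ variables have VC dimension $\Omega(r\log(n/r))$ (Littlestone, 1988), and the total number of queries is at least a constant times the VC dimension (Maass and Turán, 1992). Together these give $\Omega(r\log n)$. Hence the total in Theorem 1 is within $O(\log^2 r)$ of optimal, and is optimal when $\log^3 r=O(\log n)$.

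## 7 Discussion

We have shown that read-once formulas can be learned exactly, properly and in polynomial time with a near-linear number of queries. We have also determined how many equivalence queries are needed over a wide range of membership budgets.

Several questions remain. First, a factor $\log^2 n$ separates our upper and lower bounds on the total. One logarithm comes from the predictor and one from processing each mistake. Second, the learner attaining Corollary 1 is not efficient. We do not know whether $O(n)$ equivalence queries and $n^{1+\varepsilon}$ membership queries suffice in polynomial time. Third, Theorem 3 is proved only for deterministic learners. Finally, threshold and parity gates would require a replacement for pair labels.

## References

- Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2.
- Angluin, D., Hellerstein, L., and Karpinski, M. (1993). Learning read-once formulas with queries. *Journal of the ACM*, 40(1).
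- Blum, A., Hellerstein, L., and Littlestone, N. (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. *JCSS*, 50.
- Bshouty, N., Goldman, S., Hancock, T., and Matar, S. (1996). Asking questions to minimize errors. *JCSS*, 52.
- Bshouty, N., Hancock, T., and Hellerstein, L. (1995). Learning Boolean read-once formulas over generalized bases. *JCSS*, 50.
- Bshouty, N., Hancock, T., Hellerstein, L., and Karpinski, M. (1994). An algorithm to learn read-once threshold formulas, and transformations between learning models. *Computational Complexity*, 4.
- Chistikov, D. (2012). Using relevance queries for identification of read-once functions.
- Chistikov, D. and Voronenko, A. (2010). Learning read-once functions using subcube identity queries. arXiv:1007.1073.
- Christiano, P. (2014). Online local learning via semidefinite programming. *STOC*.
- Corneil, D., Lerchs, H., and Stewart Burlingham, L. (1981). Complement reducible graphs. *Discrete Applied Mathematics*, 3.
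- Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Gurvich, V. (1977). On repetition-free Boolean functions. *Uspekhi Mat. Nauk*, 32.
- Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. *COLT*.
- Jordan, C. (1869). Sur les assemblages de lignes. *J. Reine Angew. Math.*, 70.
- Karchmer, M., Linial, N., Newman, I., Saks, M., and Wigderson, A. (1993). Combinatorial characterization of read-once formulae. *Discrete Mathematics*, 114.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*, 2.
- Lu, Y., Meisami, A., and Tewari, A. (2021). Causal bandits with unknown graph structure. *NeurIPS*.
- Maass, W. and Turán, G. (1992). Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9.
- Shapiro, E. (1983). *Algorithmic Program Debugging*. MIT Press.
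- Valiant, L. (1984). A theory of the learnable. *Communications of the ACM*, 27.

## Appendix A: Proofs for Theorems

### A.1 Proof for Theorem 1

All our definitions are symmetric under exchanging $0$ with $1$ and $\wedge$ with $\vee$. We call this *duality*.

In Lemmas 1 and 2, $A$ is a set of signed variables and $h$ is a monotone read-once formula with leaf set $A$. The function $g=f(\cdot,b)$ is given by a known assignment $b$ to $V\setminus A$. It is monotone, but need not depend on all of $A$. For $p\in A$, let $e_p$ give each $y\ne p$ the value $M_h(p,y)$.

**Lemma 1 (Loss of Sensitivity).** Suppose $p$ is not sensitive for $g$ at $e_p$, and we hold an assignment $c$ at which it is. Then $O(\log r)$ membership queries find a wrong pair of $h$.

*Proof.* Change $c$ into $e_p$ one variable at a time and bisect, testing the sensitivity of $p$ with two queries. We obtain a step at which setting some $y$ to $e_p(y)$ destroys the sensitivity. Fix all other variables as at this step. The restriction to $\{p,y\}$ depends on both variables, so it is $p\wedge y$ or $p\vee y$, and $e_p(y)$ is not its neutral value. By Fact 2(a), $M(p,y)\ne e_p(y)=M_h(p,y)$. ∎

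**Lemma 2 (Central Node Search).** Given $a$ with $g(a)\ne h(a)$, $O(\log r)$ membership queries find either a wrong pair of $h$ or a leaf $p$ that is not sensitive for $g$ at $e_p$.

*Proof.* For a node $v$ of $h$, let $h_v$ be its subformula. Let $a^v$ agree with $a$ on the leaves of $h_v$, and give every other leaf $y$ the neutral value of the lowest gate above both $y$ and $v$. Call $v$ *faulty* if $g(a^v)\ne h_v(a)$. One query decides this, and the root is faulty.

We first find a faulty node with no faulty child. Maintain a connected set $T$ of nodes, initially all of $h$, with two properties. Its top node is faulty, and no child outside $T$ of a node in $T$ is faulty.

While $|T|\ge2$, descend from the top, always into the larger subtree of $T$, until reaching a node $u$ whose subtree in $T$ has at most $3|T|/4$ nodes. In a binary tree with $s\ge2$ nodes, the larger child subtree has at least $s/3$ nodes. So the subtree of $u$ has at least $|T|/4$ nodes. If $u$ is faulty, replace $T$ by this subtree. Otherwise delete this subtree from $T$. Both properties are preserved. After $O(\log r)$ queries $T=\{v\}$, and $v$ is as required.

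Suppose $v$ is a leaf $p$. Then $a^p$ agrees with $e_p$ off $p$, and $g(a^p)\ne a(p)$. If $p$ were sensitive there, monotonicity would give $g(a^p)=a(p)$. So we return $p$.

Suppose $v$ is a gate, by duality an $\wedge$ gate, with children $v_1,v_2$. Let $a_i$ be the part of $a$ below $v_i$. Let $G(\cdot,\cdot)$ be $g$ as a function of these two parts, with the other leaves fixed as in $a^v$. Neither child is faulty, so
$$G(a_1,\mathbf 1)=h_{v_1}(a),\qquad G(\mathbf 1,a_2)=h_{v_2}(a).$$
If either value were $0$, monotonicity would give $G(a_1,a_2)=0=h_v(a)$, and $v$ would not be faulty. Hence both are $1$, and $G(a_1,a_2)=0$.

Write $c+x$ for $c$ with $x$ raised to $1$. Bisecting an increasing path from $a_1$ to $\mathbf 1$ gives $c_1\ge a_1$ and a leaf $x$ below $v_1$ with
$$G(c_1,a_2)=0,\qquad G(c_1+x,a_2)=1.$$
Since $G(c_1,\mathbf 1)\ge G(a_1,\mathbf 1)=1$, a second bisection gives $c_2\ge a_2$ and a leaf $y$ below $v_2$ with
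$$G(c_1,c_2)=0,\qquad G(c_1,c_2+y)=1.$$
Also $G(c_1+x,c_2)\ge G(c_1+x,a_2)=1$. The restriction to $\{x,y\}$ is therefore $x\vee y$. Thus $M(x,y)=0$, whereas $M_h(x,y)=1$. ∎

**Lemma 3 (Processing a Counterexample).** Let $h$ have leaf set $A_t$, and suppose we hold $(a,b)$ with $f(a,b)\ne h(a)$. Then $O(\log r)$ membership queries find either a wrong pair of $h$ or a variable $p\in A_t$ that is not sensitive for $f(\cdot,b)$ at $c_{t,p}$. If $b=\rho_t$, they find a wrong pair.

*Proof.* Apply Lemma 2. If it returns a leaf $p$, test whether $p$ is sensitive for $f(\cdot,b)$ at $c_{t,p}$. If it is, apply Lemma 1, and otherwise return $p$. When $b=\rho_t$, it is sensitive by (C1). ∎

**Lemma 4 (Unrealizable Predictions).** Suppose $P$ equals $M_h$ on $A_t$ and is not realizable on $A_{t+1}$. Then $O(\log r)$ membership queries find a wrong pair of $P$.

*Proof.* Let $z=x_{t+1}$ and $d=d_{t+1}$. Fixing $z=d$ in $f_{t+1}$ gives $f_t$. Let $g$ be the result of fixing $z=1-d$. The part $a$ of $c_{t+1,z}$ on $A_t$ satisfies $g(a)\ne f_t(a)$.

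If $h(a)\ne f_t(a)$, Lemma 3 gives a wrong pair. Otherwise $h(a)\ne g(a)$, and we apply Lemma 2 to $g$. We are done unless it returns a leaf $p$ that is not sensitive for $g$ at $e_p$.

By Fact 1, $P$ induces a path on some four variables $W\subseteq A_{t+1}$, and necessarily $z\in W$. Put $B=(W\setminus\{z\})\cup\{p\}$. Use Fact 2(b) to fix $A_t\setminus B$ so that the restriction $h'$ of $h$ depends on all of $B$. Let $F$ be the restriction of $f_{t+1}$ under the same values. Query its truth table, which has at most $32$ entries. There are three cases.

- *$F$ with $z=d$ differs from $h'$.* We have a point where $f_t\ne h$, and Lemma 3 gives a wrong pair.
- *$F$ with $z=d$ equals $h'$, and $F$ depends on $z$.* Then $F$ depends on all of $W$. By Fact 2, its table reveals $M$ on the six pairs of $W$. Since $M$ induces no path on $W$, one of them is wrong for $P$.
- *$F$ with $z=d$ equals $h'$, and $F$ does not depend on $z$.* Then $F$ with $z=1-d$ also equals $h'$, which depends on $p$. The table contains a point at which $p$ is sensitive for $g$, and Lemma 1 gives a wrong pair. ∎

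**Lemma 5 (Lengthening the Chain).** Suppose we hold $p\in A_m$ and $b$ such that $p$ is not sensitive for $f(\cdot,b)$ at $c_{m,p}$. Then the chain can be extended by some number $k\ge1$ of variables using $O(k\log r+j\log n)$ membership queries, where $j$ is the number of newly signed variables.

*Proof.* Write $A=A_m$ and $\rho=\rho_m$. At $c_{m,p}$, the function $f(\cdot,b)$ takes the same value for both values of $p$. By duality, assume this value is $1$. Let $c$ be $c_{m,p}$ with $p=0$. Then
$$f(c,\rho)=0,\qquad f(c,b)=1.$$
The assignment $c$ is tight for $f_m$. Indeed, $p$ is sensitive, so each gate above $p$ has a neutral input off the path to $p$. The inputs of all other gates do not depend on $p$.

*Step 1: finding signs.* Let $\rho^+$ and $b^+$ be $\rho$ and $b$ with all currently signed variables outside $A$ set to $1$. By monotonicity, $f(c,b^+)=1$. If $f(c,\rho^+)=0$, bisect between $\rho^+$ and $b^+$. They differ only on unsigned variables, so this signs a new variable with $O(\log n)$ queries. Repeat until $f(c,\rho^+)=1$.

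*Step 2: finding a minimal set.* Let $U$ list the signed variables outside $A$ that are $0$ in $\rho$. For $Y\subseteq U$, let $\varphi(Y)$ be the value of $f$ at $(c,\rho)$ with $Y$ raised to $1$. Then $\varphi$ is monotone, $\varphi(\emptyset)=0$ and $\varphi(U)=1$.

Start with $Z=\emptyset$. While $\varphi(Z)=0$, bisect to find the shortest prefix $Y$ of the list with $\varphi(Z\cup Y)=1$. Move the last element $z$ of $Y$ into $Z$, and replace the list by $Y\setminus\{z\}$. This ends with $\varphi(Z)=1$ after $O(k\log r)$ queries, where $k=|Z|\ge1$.

For each $z\in Z$, the final set $Z\setminus\{z\}$ is contained in a set on which $\varphi$ was $0$ when $z$ was chosen. Hence $Z$ is minimal.

*Step 3: $Z$ enters at one place.* Let $F$ be the restriction of $f$ to $A\cup Z$, with all other variables as in $\rho$. Then
$$F(\cdot,\mathbf 0)=f_m,\qquad F(c,\cdot)=\bigwedge_{z\in Z}z.$$
So $F$ has leaf set $A\cup Z$. By Fact 2(a), any two variables of $Z$ meet at an $\wedge$ gate.

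Call a maximal subformula of $F$ with all its leaves in $Z$ a *block*. The sibling of a block contains a leaf of $A$. That leaf survives when $Z$ is set to $\mathbf 0$, so the parent of every block is an $\vee$ gate.

Suppose there are at least two blocks, and let $w$ be the lowest gate above all of $Z$. Both inputs of $w$ contain variables of $Z$, so $w$ is an $\wedge$ gate. There is a leaf of $A$ below $w$, since otherwise $Z$ would lie in one block. An input of $w$ without a leaf of $A$ would then be a block with an $\wedge$ parent. Hence both inputs contain leaves of $A$, and $w$ is also a gate of $f_m$.

With $A$ fixed to $c$, neither input of $w$ is a constant function of $Z$, because $F(c,\cdot)$ depends on all of $Z$. By monotonicity, both inputs are $0$ at $(c,\mathbf 0)$. These are also the inputs of $w$ in $f_m$ at $c$, which contradicts tightness.

So there is one block, and it is the conjunction of $Z$. Thus $F$ arises from $f_m$ by replacing some subformula $u$ with $u\vee\bigwedge_{z\in Z}z$.

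*Step 4: extending the chain.* Write $Z=\{z_1,\dots,z_k\}$. For $i\le k$, set $x_{m+i}=z_i$. Let $\rho_{m+i}$ give $z_{i+1},\dots,z_k$ the value $1$ and agree with $\rho$ elsewhere. Then $f_{m+i}$ is $f_m$ with $u$ replaced by $u\vee(z_1\wedge\dots\wedge z_i)$, in some bracketing. So (C2) holds with $d_{m+1}=0$ and $d_{m+i}=1$ for $i\ge2$.

For $q\in A$, define $c_{m+i,q}$ by extending $c_{m,q}$ with $z_1=0$ and all other new variables $1$. For $l\le i$, define $c_{m+i,z_l}$ by extending $c$ with $z_l=0$ and all other new variables $1$.

In each case exactly one new variable is $0$. Every new $\wedge$ gate therefore has an input $1$, the new $\vee$ gate has an input $0$, and the old gates receive the same values as before. So these assignments are tight, and each $q$ remains sensitive. Each $z_l$ is sensitive because $F(c,\cdot)$ is the conjunction of $Z$. This proves (C1). No knowledge of $u$ was used. ∎

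We now construct the predictor.

**Lemma 6 (Factorization).** Let $h$ be a read-once formula with at most $N$ leaves. There are vectors $u_x,v_x$, indexed by the leaves and of squared length at most $2\log N$, such that $\langle u_x,v_y\rangle=2M_h(x,y)-1$ for all $x\ne y$.

*Proof.* For a single leaf use zero vectors. Otherwise, descending into the larger child gives a subformula whose leaf set $S$ holds between one third and two thirds of the leaves. For $y\notin S$, the value $\sigma(y)=2M_h(x,y)-1$ is the same for all $x\in S$. Use two coordinates:
$$u_x=(1,0),\quad v_x=(0,1)\quad(x\in S),\qquad u_y=(0,\sigma(y)),\quad v_y=(\sigma(y),0)\quad(y\notin S).$$
They give the right inner product for pairs separated by $S$, and zero for other pairs. Recurse on the formulas spanned by $S$ and by its complement, using disjoint new coordinates. Each level adds $1$ to each squared length, and there are at most $\log_{3/2}N\le2\log N$ levels. ∎

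**Lemma 7 (Mistake Bound).** There is a deterministic polynomial-time predictor that agrees with every label it has received and makes $O(r\log^2 r)$ mistakes in total.

*Proof.* Let $N$ be the least power of two with $N\ge\max(m,2)$. Put $\beta=2\log N$, $\gamma=1/(2\beta)$ and $\eta=\gamma^2/256$. Write $s_{ij}=2M(x_i,x_j)-1$. Let $\mathcal B$ be the set of symmetric $2N\times2N$ matrices $X$ such that
$$X\succeq I,\qquad X_{ll}\le4\ \text{ for all }l,\qquad s_{ij}X_{i,N+j}\ge\gamma\ \text{ for every received pair }i<j.$$
On $\mathcal B$, the function $\Phi=\ln\det$ is concave and lies in $[0,2N\ln4]$. Let $\Phi^*$ be its maximum. The predictor computes $X\in\mathcal B$ with $\Phi(X)\ge\Phi^*-\eta$. For $i<j\le m$, it predicts $1$ exactly when $X_{i,N+j}>0$.

*Feasibility.* Apply Lemma 6 to $f_m$, using zero vectors for indices above $m$. Let $\Gamma$ be the Gram matrix of $u_1,\dots,u_N,v_1,\dots,v_N$. Then $\mathcal B$ contains the Frobenius ball of radius $\gamma$ about $2I+\Gamma/\beta$.

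*Running time.* Given a polynomial-time separation oracle for a convex set inside a known ball of radius $R$, the ellipsoid method finds a point of the set or certifies that it contains no ball of radius $\varepsilon$. Its time is polynomial in the input size and $\log(R/\varepsilon)$ (Grötschel et al., 1988).

Apply it to $\{X\in\mathcal B:\det X\ge\lambda\}$ for each power $\lambda$ of $1+\eta/2$ in $[1,4^{2N}]$. These sets lie within distance $8N$ of the origin. They have exact separation oracles, by Gaussian elimination and $\nabla\Phi(X)=X^{-1}$. Shrinking $\mathcal B$ toward a maximizer by the factor $\eta/(4N\ln4)$ shows, by concavity, that $\Phi\ge\Phi^*-\eta/2$ on a ball of inverse polynomial radius. The largest successful $\lambda$ therefore gives the required $X$.

*Progress.* We claim that if $X,Y\in\mathcal B$ differ by at least $\gamma$ in an off-diagonal entry, then
$$\Phi\Big(\frac{X+Y}2\Big)\ge\frac{\Phi(X)+\Phi(Y)}2+\eta.\tag{1}$$
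Let $C$ be the $2\times2$ principal submatrix containing that entry. Then $\Phi$ is $\ln\det C$ plus the log-determinant of the Schur complement of $C$. The second term is concave, since the Schur complement is concave in the semidefinite order and $\ln\det$ is concave and increasing.

Along the segment from $X$ to $Y$, the eigenvalues of $C$ lie in $[1,8]$. Let $H$ be the total change of $C$. The second derivative of $\ln\det C$ along the segment is
$$-\|C^{-1/2}HC^{-1/2}\|_F^2\le-\|H\|_F^2/64\le-\gamma^2/32.$$
The gain at the midpoint is at least one eighth of $\gamma^2/32$, which proves (1).

After a mistake on the pair $i<j$, let $Y$ maximize $\Phi$ over the new, smaller set. The old matrix satisfies $s_{ij}X_{i,N+j}\le0$, while $s_{ij}Y_{i,N+j}\ge\gamma$. By (1),
$$\Phi^*\ge\frac{\Phi^*-\eta+\Phi(Y)}2+\eta,$$
so $\Phi(Y)\le\Phi^*-\eta$. For a fixed $N$ the maximum never increases. Hence there are at most $(2N\ln4)/\eta=O(N\log^2N)$ mistakes for that $N$. Summing over powers of two up to $2r$ completes the proof. ∎

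*Proof for Theorem 1.* Line 1 of Algorithm 1 uses two equivalence queries and $O(\log n)$ membership queries. The formula $f_1=x_1$ has no gates, so (C1) holds.

By Lemmas 3, 4 and 5, each later round ends in acceptance, a mistake, or a longer chain. The chain contains only relevant variables, so its length is at most $r$. By Lemma 7 there are $O(r\log^2r)$ rounds, each with at most one equivalence query. In particular, the algorithm ends with an accepted hypothesis.

Stages 1 and 2 use $O(\log r)$ membership queries per round. Each variable is signed once and joins the chain once, so all executions of Stage 3 together use $O(r\log n)$. Every step takes polynomial time. ∎

### A.2 Proof for Theorem 2

Suppose $P=M_h$ on $A_m$. To *probe* a pair $\{x,y\}$, fix the other variables of $A_m$ so that $h$ depends on both, and query $f_m$ at the four resulting points. If all four values agree with $h$, Fact 2(a) confirms that $M(x,y)=P(x,y)$. Otherwise Lemma 3 finds a wrong pair with $O(\log r)$ more queries. In either case we give the resulting label to the predictor and return to line 2.

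**(a)** Before Stage 2, probe any pair of $A_m$ whose label the predictor has not received. There are at most $\binom r2$ confirmations, at four queries each. The other membership queries are bounded as in Theorem 1, for a total of $O(r^2+r\log n)$.

Stage 2 is reached only when $P=M$ on $A_m$. So each counterexample there lengthens the chain, which happens at most $r-1$ times. With the two initial queries and the accepted one, there are at most $r+2$ equivalence queries.

**(b)** We replace the predictor. Let $\mathcal H$ be the set of realizable labelings on $\{1,\dots,n\}$ that agree with all received labels, where index $i\le m$ stands for $x_i$. Initially $|\mathcal H|\le2^{n-1}(2n-3)!!\le(4n)^n$. The set is never empty, since $f_m$ can be padded with extra leaves.

Predict each label by majority over $\mathcal H$. Call a pair of $A_m$ *doubtful* if each of its two labels occurs in at least a $1/K$ fraction of $\mathcal H$. Before Stage 2, probe a doubtful pair if one exists.

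A mistake at least halves $\mathcal H$. So there are $O(n\log n)$ mistakes, costing $O(n\log^2n)$ membership queries. A confirmation multiplies $|\mathcal H|$ by at most $1-1/K$, so there are $O(Kn\log n)$ confirmations. Rounds that lengthen the chain cost $O(n\log n)$ in total.

Stage 2 is reached only when no pair is doubtful. A counterexample there either lengthens the chain or multiplies $|\mathcal H|$ by at most $1/K$. Hence there are at most $n+2+n\log(4n)/\log K$ equivalence queries. ∎

### A.3 Proof for Theorem 3

We may assume $Q+E<n^2$, since otherwise $E+Q/K\ge n^{3/2}$.

**Instances.** Put
$$D=2K,\qquad \ell=\lfloor\log_D\sqrt n\rfloor\ge1,\qquad N=D^\ell\Big\lfloor\frac n{4D^\ell}\Big\rfloor,\qquad k=\lceil3\log n\rceil.$$
Then $n/8\le N\le n/4$. Take $N$ variables, called *elements*, and a complete $D$-ary tree of depth $\ell$. A node $u$ at depth $j$ receives a set $S_u$ of $s_u=N/D^j$ elements, and the sets of its children partition $S_u$.

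Each non-root node also has $k$ variables of its own and a *key* $\kappa_u$. The key is a conjunction of $k$ literals that is true on exactly one assignment to those variables. In total we use at most $n/4+2k\sqrt n\le n$ variables.

Define
$$F_u=\kappa_u\vee\bigwedge_{x\in S_u}x\quad\text{at depth }\ell,\qquad F_u=\kappa_u\vee\bigwedge_{w\text{ child of }u}F_w\quad\text{at smaller depths},$$
omitting the key at the root. The target is the formula at the root, and it is read-once. It equals $1$ exactly when every element with value $0$ lies in $S_u$ for some $u$ whose key is true.

**Adversary.** The adversary handles the non-root nodes in breadth-first order, one *phase* per node. At the start of phase $u$, it chooses $\kappa_u$ to be false on every assignment labeled so far. This is possible because $2^k\ge n^3$. Thus the keys of later phases never affect earlier answers.

The *candidates* of phase $u$ are the elements of the parent's set not given to an earlier sibling. Let their number be $n_u$. The adversary marks candidates *in* or *out* of $S_u$. The phase ends as soon as $s_u$ are in or $n_u-s_u$ are out, since this determines $S_u$. Until then, there is an unmarked candidate, and either mark is allowed for it. Queries in phase $u$ are answered as follows.

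- *Membership query $a$.* Let $Z$ be the set of elements that are $0$ in $a$ and lie in no $S_w$ with $w$ finished and $\kappa_w(a)=1$. If $Z$ is empty, answer $1$. Otherwise, if $\kappa_u(a)=0$, answer $0$. If $\kappa_u(a)=1$ and all of $Z$ is marked in, answer $1$. In the remaining case, pick $x\in Z$ that is not marked in, mark it out if it is an unmarked candidate, and answer $0$.
- *Equivalence query $h$.* Pick an unmarked candidate $x$. Let $a$ set $x$ to $0$ and all other elements to $1$, make $\kappa_u$ true, and make all earlier keys false. The target is $1$ at $a$ exactly when $x\in S_u$. Mark $x$ in if $h(a)=0$ and out otherwise. Return $a$.

Every completion of the marks, sets and keys under these rules gives a target consistent with all answers. During a phase, at least two different such targets exist. So the learner cannot stop before every phase has ended.

**Counting.** Let $Q_u$ and $E_u$ count the two kinds of queries in phase $u$. Each query marks at most one candidate, and only equivalence queries mark candidates in.

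Suppose $u$ is among the first $K$ children of its parent. Then $n_u-s_u\ge Ks_u$. When the phase ends, either $E_u\ge s_u$ or $E_u+Q_u\ge Ks_u$. In both cases $E_u+Q_u/K\ge s_u$.

At each of the $\ell$ depths, the sizes $s_u$ of these nodes sum to $N/2$. Since $\ell\ge\frac12\log_D\sqrt n$,
$$E+\frac QK\ \ge\ \frac{\ell N}2\ \ge\ \frac{n\log n}{64\log(2K)}.\qquad∎$$

### A.4 Proof for Corollary 1

Let $n$ be large. For the lower bound, apply Theorem 3 with $Q=nL$ and $K=\lceil64L\rceil\le\sqrt n/2$. Its right side is at least $n/32$, while $Q/K\le n/64$. So $E$ is at least half of the right side, which is $\Omega(n\log n/\log L)$.

For the upper bound, apply Theorem 2(b) with $K=\sqrt L$. It uses $O(n\log n/\log L)$ equivalence queries and $O(n\sqrt L\log n+n\log^2n)$ membership queries. The latter is at most $nL$ because $L\ge\log^3n$. ∎
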